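\documentclass[pra,notitlepage,amsmath,amssymb]{revtex4}

\usepackage{hyperref}

\def\R{\operatorname{Re}}
\def\I{\operatorname{Im}}
\def\tr{\operatorname{tr}}
\def\bbZ{{\mathbb Z}}
\def\bbQ{{\mathbb Q}}
\def\bbC{{\mathbb C}}
\def\bbA{{\mathbb A}}
\def\bbE{{\mathbb E}}
\def\cT{{\cal T}}
\def\cD{{\cal D}}
\def\eop{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Counting free fermions on a line and on a lattice:
positivity and a product form of the Fisher--Hartwig expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the complete Fisher--Hartwig expansion of the sine-kernel determinant
which counts one-dimensional free fermions on a segment at zero temperature,
both on a lattice and in the continuum. We prove that the $n$-th correction
in the exponent of a Fisher--Hartwig branch is a polynomial with nonnegative
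rational coefficients in the counting parameter $\kappa$ and in $\cot k_F$,
and we determine exactly which monomials occur. In particular, its degree in
$\kappa$ is $n+2$. This settles conjectures of Ivanov, Abanov and Cheianov and
of Ivanov and Abanov. We also show that the sum over branches factorizes into
a product of Jacobi type. The product is built from the non-oscillating part of
the logarithm of the determinant, which has the same positivity property.
Both forms of the expansion are proven uniformly for $0<k_F\le\pi/2$ and for
bounded $\kappa$ with $|\R\kappa|\le 1/2$. In the continuum, the coefficients
count quadrangulations of arbitrary genus carrying a height function, and the
leading ones count planar Eulerian orientations.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and motivation}
\label{sec:motivation}

A Toeplitz determinant
\begin{equation}
D_N=\det_{0\le a,b<N}\hat\sigma_{a-b}
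\end{equation}
is formed from the Fourier coefficients of a function $\sigma$ on the circle,
called its symbol. If $\ln\sigma$ is smooth, the behavior of $D_N$ at large $N$
is given by the strong Szeg\H{o} theorem \cite{BS}. Jumps of the symbol add
a power of $N$, according to the Fisher--Hartwig formula \cite{FH}.
The exponent attached to a jump is only defined modulo integers, so this formula
has infinitely many branches. Basor and Tracy \cite{BT} conjectured, and Deift,
Its and Krasovsky \cite{DIK} proved, that the leading asymptotics is the sum of
the dominant branches.

A stronger conjecture states that the sum of all branches, each corrected by
one and the same power series with shifted parameters, is a complete asymptotic
expansion \cite{Kozlowski,KKMST09,AIQ}. Its best studied case is the counting
statistics of free fermions. In the continuum, Ivanov, Abanov and Cheianov
\cite{IAC} derived an expansion to all orders away from the lines where the
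dominant branch changes, and checked its periodic form to the 15th order.
On the lattice, the corrections were computed to the second order by Calabrese
and Essler \cite{CE} and to the tenth order by Ivanov and Abanov \cite{IA}.

These computations revealed a structure which periodicity does not explain.
The $n$-th correction was found to have degree exactly $n+2$ in the counting
parameter. This is recorded as an unproven observation in Ref.~\onlinecite{IAC},
and it is used in Ref.~\onlinecite{SI} to estimate the range of validity of the
expansion. Moreover, every numerical coefficient computed so far is positive.
Ivanov and Abanov conjectured that positivity, together with precise rules for
the highest and lowest powers, persists to all orders, and they listed this
among their open problems \cite{IA}.

Much has since been learned about the periodic form from the theory of
Painlev\'e equations. Their tau functions are Fourier series of conformal blocks
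\cite{GIL}. For Painlev\'e V at infinity, such a series was proposed by Nagoya
\cite{Nagoya15}, studied in Ref.~\onlinecite{LNR}, and derived from
Painlev\'e VI by degeneration in Ref.~\onlinecite{NN}. A combinatorial formula
for a rank-one irregular block is given in Ref.~\onlinecite{Nagoya26}.
The conjectures above concern the signs in the {\it logarithm} of a branch,
and we are not aware of an earlier proof of them.

In this work we prove these conjectures, on the lattice and in the continuum.
We also factorize the expansion into an infinite product, which expresses all
oscillating terms through the non-oscillating ones, and we identify what the
coefficients count in the continuum. The periodic expansion itself is only our
starting point. We include a derivation of it, because this derivation gives the
formula for the coefficients on which everything else rests.

Several ingredients are borrowed. Summation over particle--hole excitations near
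the Fermi points is the form-factor approach of Ref.~\onlinecite{KKMST11}.
The weights in that sum are the $zw$-measures of Borodin and Olshanski \cite{BO},
and their limits at an edge are the $z$-measures of Kerov, Olshanski and Vershik
\cite{KOV}. Evaluating a block at integer parameters as a multiple integral goes
back to Dotsenko and Fateev \cite{DF}. Rings of matrices as models of heights on
random surfaces were introduced by Kostov \cite{Kostov}. The new steps are
a choice of variable in which the loop equations contain no subtractions, and
a difference equation which carries positivity over to the free energy.

\section{Formulation of the problem}
\label{sec:formulation}

Take the ground state of free fermions on a one-dimensional lattice with Fermi
wave vector $k_F$, and let $\hat Q$ be the number of particles on $N$ consecutive
sites. Its generating function is the Toeplitz determinant
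\begin{equation}
D_N(\kappa,k_F)=\langle e^{2\pi i\kappa\hat Q}\rangle
=\det\left[1+(e^{2\pi i\kappa}-1)\rho\right] ,
\qquad
\rho_{ab}=\frac{\sin k_F(a-b)}{\pi(a-b)}\, ,\quad 0\le a,b<N\, ,
\end{equation}
with $\rho_{aa}=k_F/\pi$. Fermions on a continuous line are described by the
Wiener--Hopf determinant
\begin{equation}
\chi(\kappa,x)=\lim_{N\to\infty}D_N(\kappa,x/N)\, .
\end{equation}
The function $D_N$ has period one in $\kappa$, and
$D_N(\kappa,\pi-k_F)=e^{2\pi i\kappa N}D_N(-\kappa,k_F)$. It is therefore enough
to treat $|\R\kappa|\le1/2$ and $0<k_F\le\pi/2$. Throughout the paper,
\begin{equation}
x=k_FN\, ,\qquad X=N\sin k_F\, ,\qquad c=\cot k_F\, ,\qquad
t=e^{2ik_F}\, ,\qquad z=\frac1y=\frac1{2iN}\, .
\end{equation}
Note that $2x/\pi\le X\le x$ and $(2X)^{-2}=-(1+c^2)z^2$.

The leading term of a Fisher--Hartwig branch is
\begin{equation}
\Pi(\kappa)=e^{2i\kappa x}(2X)^{-2\kappa^2}\left[G(1+\kappa)G(1-\kappa)\right]^2 ,
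\end{equation}
where $G$ is the Barnes function. For $j\ge0$, neighboring branches are related by
\begin{equation}
\frac{\Pi(\kappa\pm(j+1))}{\Pi(\kappa\pm j)}=\omega^{\pm1}\theta_j(\pm\kappa)\, ,
\qquad
\omega=\frac{e^{2ix}}{(2X)^{4\kappa}}\frac{\Gamma(1+\kappa)^2}{\Gamma(1-\kappa)^2}\, ,
\qquad
\theta_j(\kappa)=\frac{\kappa^2}{(2X)^{4j+2}}\prod_{l=1}^j(\kappa+l)^4\, .
\label{ratios}
\end{equation}
We always understand ratios of $\Pi$ in this way, also at integer $\kappa$.
We shall consider two corrected versions of a branch,
\begin{equation}
\chi_*(\kappa)=\Pi(\kappa)\exp\sum_{n\ge1}F_n(\kappa,c)\,(iN)^{-n}\, ,
\qquad
\chi_\circ(\kappa)=\Pi(\kappa)\exp\sum_{n\ge1}H_n(\kappa,c)\,(iN)^{-n}\, .
\label{branches}
\end{equation}
Here $F_n$ and $H_n$ will be polynomials of degree at most $n$ in $c$, so that
the $n$-th terms are $O(x^{-n})$. We denote by $f_n(\kappa)$ and $h_n(\kappa)$
the coefficients of $c^n$ in them. In the continuum limit, $X$ becomes $x$, and
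the $n$-th terms become $f_n(\kappa)(ix)^{-n}$ and $h_n(\kappa)(ix)^{-n}$.

\section{Main results}
\label{sec:results}

The first theorem introduces the two families of coefficients.

\begin{theorem}
\label{thm:expansion}
There are polynomials $F_n,H_n\in\bbQ[\kappa,c]$, of degree at most $n$ in $c$,
with the following property. Fix $M\ge1$ and $\Xi>0$, and cut off the sums in
Eq.~(\ref{branches}) at $n=M$. Then, as $x\to\infty$,
\begin{eqnarray}
D_N(\kappa,k_F)&=&\sum_{j=-M}^{M}\chi_*(\kappa+j)
+O\left(|\Pi(\kappa)|\,x^{-M-1}\right)
\label{sum-form}\\
&=&\chi_\circ(\kappa)\prod_{j=0}^{M-1}
\left[1+\frac{\chi_\circ(\kappa+j+1)}{\chi_\circ(\kappa+j)}\right]
\left[1+\frac{\chi_\circ(\kappa-j-1)}{\chi_\circ(\kappa-j)}\right]
+O\left(|\Pi(\kappa)|\,x^{-M-1}\right) ,
\label{product-form}
\end{eqnarray}
uniformly for $0<k_F\le\pi/2$, $|\R\kappa|\le1/2$ and $|\I\kappa|\le\Xi$.
The same holds for $\chi(\kappa,x)$.
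\end{theorem}

Equation (\ref{sum-form}) is the periodic expansion conjectured in
Refs.~\onlinecite{AIQ,IAC}. For small irrational real $\kappa$ all its terms have
different orders of magnitude. Hence $F_n$ and $f_n$ are unique, and they are
the polynomials computed in Refs.~\onlinecite{IA} and \onlinecite{IAC}.

Equation (\ref{product-form}) has the shape of Jacobi's triple product.
For $|\R\kappa|<1/2$, the logarithm of each square bracket contains only nonzero
powers of $\omega$. Thus $\ln\chi_\circ(\kappa)$ is the non-oscillating part of
$\ln D_N$, and it determines all the oscillating terms. In the notation of
Ref.~\onlinecite{IAC}, $R_{n+1,0}(\kappa)=-n\,i^{-n}h_n(\kappa)$.

Our central result gives the sign of every coefficient.

\begin{theorem}
\label{thm:positivity}
In each of the polynomials $F_n$ and $H_n$, the coefficient of $\kappa^dc^m$ is
strictly positive if
\begin{equation}
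d\equiv m\equiv n \pmod 2\, ,\qquad 0\le m\le n\, ,\qquad
\text{and either}\quad 3\le d\le n+2\quad\text{or}\quad(d,m)=(2,0)\, ,
\label{support}
\end{equation}
and it is zero otherwise. For even $n$, the coefficient of $\kappa^2$ equals
$2(n-1)|{\cal B}_n|/n$, where ${\cal B}_n$ is the Bernoulli number.
\end{theorem}

This contains all four properties conjectured in Section IV of
Ref.~\onlinecite{IA}. The case $m=n$ shows that $f_n$ has degree exactly $n+2$,
as observed in Ref.~\onlinecite{IAC}. The last formula gives
$1/6$, $1/20$, $5/126$, $7/120$, $3/22$ for $n=2,4,\ldots,10$, in agreement with
the tables of Ref.~\onlinecite{IA}.

In the continuum, the coefficients have a combinatorial meaning. Let ${\cal G}$
be one of the groups $\bbZ$ and $\bbZ/2p$ with $p\ge2$. Consider connected maps
on a closed oriented surface in which all faces are quadrangles. We label the
vertices by elements of ${\cal G}$ in such a way that the corners of each face
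read $\ell-1,\ell,\ell+1,\ell$ for some $\ell$, and we mark one face with
$\ell=0$. Let $q^{\cal G}_{n,g}$ be the number of such objects with $n$ faces and
genus $g$, up to orientation-preserving isomorphism.

\begin{theorem}
\label{thm:maps}
For all $n\ge1$,
\begin{equation}
f_n(\kappa)=\frac{2^{2-n}}{n}\sum_{g\ge0}q^{\bbZ/4}_{n,g}\,\kappa^{n+2-2g}\, ,
\qquad
h_n(\kappa)=\frac{2^{2-n}}{n}\sum_{g\ge0}q^{\bbZ}_{n,g}\,\kappa^{n+2-2g}\, .
\label{maps}
\end{equation}
The number $q^{\bbZ/4}_{n,0}=q^{\bbZ}_{n,0}$ is the number of rooted planar
Eulerian orientations with $n$ edges. The leading coefficient of $f_n$ and $h_n$
is asymptotic to $(2\pi)^{n+2}/(n^3\ln^2n)$.
\end{theorem}

The coefficients listed in Refs.~\onlinecite{IAC,SI} correspond to the following
numbers, written in the order $g=0,1,2$:
\begin{equation}
\begin{array}{c|c|c|c|c|c|c}
n & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
q^{\bbZ/4}_{n,g} & \;1\; & \;5\; & \;33,\ 1\; & \;252,\ 26\; &
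\;2108,\ 480,\ 8\; & \;18774,\ 7724,\ 450\\
q^{\bbZ}_{n,g} & 1 & 5 & 33,\ 1 & 252,\ 25 & 2108,\ 450,\ 8 & \;18774,\ 7112,\ 420
\end{array}
\end{equation}

In Section~\ref{sec:derivation} we derive Eq.~(\ref{sum-form}) and express a
branch at integer $\kappa$ as a multiple integral. In Section~\ref{sec:loop} we
define $H_n$ and prove Theorem~\ref{thm:positivity}. In Section~\ref{sec:ring}
we prove Eq.~(\ref{product-form}) and Theorem~\ref{thm:maps}.

\section{Derivation using particle--hole excitations}
\label{sec:derivation}

\subsection{An exact sum}

Let $\kappa$ be real and not an integer, and let $S_0=\{0,\ldots,N-1\}$. The
function $e^{i(a-\kappa)\phi}$ on $[0,2\pi)$ has the Fourier coefficients
$e^{-i\pi\kappa}{\sf C}_{sa}$, where
${\sf C}_{sa}=\sin\pi\kappa/[\pi(s+\kappa-a)]$. Parseval's identity for two such
functions, one of them rotated by $2k_F$, gives
\begin{equation}
\sum_{s\in\bbZ}{\sf C}_{sa}{\sf C}_{sb}\,e^{2ik_F(s+\kappa)}
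=e^{ik_F(a+b)}\left[\delta_{ab}+(e^{2\pi i\kappa}-1)\rho_{ab}\right] .
\end{equation}
By the Cauchy--Binet formula,
\begin{equation}
D_N=e^{2i\kappa x}\sum_{S\subset\bbZ,\ \#S=N}W_\kappa(S)\,t^{\|S\|}\, ,
\qquad
W_\kappa(S)=\Big(\det_{s\in S,\,a\in S_0}{\sf C}_{sa}\Big)^2 ,
\qquad
\|S\|=\sum_{s\in S}s-\sum_{s\in S_0}s\, .
\label{exact-sum}
\end{equation}
Setting $k_F=0$ shows that $W_\kappa$ is a probability distribution. The source
of periodicity is the identity
\begin{equation}
W_\kappa(S+j)=W_{\kappa+j}(S)\, .
\label{shift}
\end{equation}
We write $\nu$ for a shifted parameter $\kappa+j$. Cauchy's determinant formula gives
\begin{equation}
W_\nu(S_0)=\left[G(1+\nu)G(1-\nu)\right]^2N^{-2\nu^2}E_\nu\, ,
\qquad
E_\nu=N^{2\nu^2}\left[\frac{G(N+1)^2}{G(N+1+\nu)G(N+1-\nu)}\right]^2 .
\label{ground}
\end{equation}
By Barnes's asymptotic formula, $E_\nu$ has an expansion in powers of $1/N$ which
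starts with $1$ and has coefficients polynomial in $\nu$.

For two partitions $\lambda,\mu$ with at most $N$ rows in total, let
$S_{\lambda\mu}$ be obtained from $S_0$ by moving the $j$-th largest element up by
$\lambda_j$ and the $j$-th smallest element down by $\mu_j$. The notation
$u\in\lambda$ means that $u$ runs over the contents (column minus row) of the
boxes of $\lambda$, and $\dim\lambda$ is the number of standard tableaux. Then
\begin{equation}
W_\nu(S_{\lambda\mu})=W_\nu(S_0)\,m_\nu(\lambda)\,m_{-\nu}(\mu)\,U_\nu(\lambda,\mu)\, ,
\qquad
m_\nu(\lambda)=\Big[\frac{\dim\lambda}{|\lambda|!}\prod_{u\in\lambda}(\nu+u)\Big]^2 ,
\label{weights}
\end{equation}
where
\begin{equation}
U_\nu(\lambda,\mu)=\left[\prod_{u\in\lambda}\frac{N+u}{N+u+\nu}
\prod_{u'\in\mu}\frac{N+u'}{N+u'-\nu}
\prod_{u\in\lambda,\,u'\in\mu}\left(1-\frac1{(N+u+u')^2}\right)\right]^2 .
\label{U}
\end{equation}
Indeed, $W_\nu(S)$ is proportional to $\Delta(S)^2/\prod_{s\in S}Q(s+\nu)^2$,
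where $\Delta$ is the Vandermonde product and $Q(s)=\prod_{a\in S_0}(s-a)$.
A box of content $u$ in $\lambda$ or in $\mu$ multiplies $1/\prod Q(s+\nu)$ by
$(u\pm\nu)/(N+u\pm\nu)$, respectively. The ratio
$\Delta(S_{\lambda\mu})/\Delta(S_0)$ is the product of the two ratios with one
partition empty, whose squares are $m_N(\lambda)$ and $m_N(\mu)$ by the
hook-content formula, and of the cross ratios
$n(n+\lambda_j+\mu_l)/[(n+\lambda_j)(n+\mu_l)]$ with $n=N+1-j-l$.
The last product in Eq.~(\ref{U}) telescopes to these cross ratios.

\subsection{The series for one branch}
\label{sec:branch}

Let $\bbA$ be the algebra of functions on partitions generated by the sums
$\sum_{u\in\lambda}u^n$, $n\ge0$. We use two facts about it
(Ref.~\onlinecite{Olshanski}, Propositions 2.3, 2.4 and 3.1). First, $\bbA$ is
also generated by the sums
\begin{equation}
\sum_l\left[(a_l+\tfrac12)^n-(-b_l-\tfrac12)^n\right] ,\qquad n\ge1\, ,
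\label{super-sums}
\end{equation}
where $(a_1,a_2,\ldots|\,b_1,b_2,\ldots)$ are the Frobenius coordinates of
$\lambda$. Second, the functions
$g_\mu(\lambda)=\frac{|\lambda|!}{(|\lambda|-|\mu|)!}\dim(\lambda/\mu)/\dim\lambda$
form a basis of $\bbA$. For $g\in\bbA$ and $|t|<1$, put
\begin{equation}
\bbE_{\nu,t}\,g=(1-t)^{\nu^2}\sum_\lambda m_\nu(\lambda)\,t^{|\lambda|}g(\lambda)\, .
\end{equation}
The coherence property of the $z$-measures \cite{KOV} states that
$\phi(\lambda)=m_\nu(\lambda)|\lambda|!/\dim\lambda$, summed over all ways to add
one box to $\lambda$, gives $(\nu^2+|\lambda|)\phi(\lambda)$. Iterating it, we find
\begin{equation}
\sum_{|\lambda|=n}m_\nu(\lambda)=\frac{(\nu^2)_n}{n!}\, ,
\qquad
\bbE_{\nu,t}\,g_\mu=\phi(\mu)\left(\frac{t}{1-t}\right)^{|\mu|} ,
\label{z-averages}
\end{equation}
where $(\cdot)_n$ is the rising factorial. Thus $\bbE_{\nu,t}\,g$ is a polynomial
in $\nu$ and $t/(1-t)$, which defines it for all $t\ne1$.

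Each coefficient of $U_\nu$ in powers of $1/N$ is a finite sum of terms
$\nu^ng(\lambda)g'(\mu)$ with $g,g'\in\bbA$. For $t=e^{2ik_F}$ we have
$t/(1-t)=(ic-1)/2$. We may therefore define the formal series
\begin{equation}
B(\nu)=E_\nu\,\big(\bbE_{\nu,t}\otimes\bbE_{-\nu,1/t}\big)\,U_\nu
=\exp\sum_{n\ge1}F_n(\nu,c)\,(2z)^n\, ,
\label{B-def}
\end{equation}
and the $F_n$ so defined are polynomials. They are determined by their values at
positive integers $\nu=k$, which we now compute.

All integrals with the weight $e^{-ya}da$ are taken over $a>0$ and are formal.
The rest of the integrand is expanded at $a=0$, and $a^n$ is replaced by
$n!\,z^{n+1}$. Introduce the kernel
\begin{equation}
\cT(a,b)=\frac{\sin k_F}{\sin(k_F-a-b)}
=\frac{1}{\cos a\cos b\,\left[1-c(w+v)-wv\right]}\, ,
\qquad w=\tan a\, ,\quad v=\tan b\, ,
\end{equation}
and the partition function of a ring of $p$ sites with $k$ variables at each site,
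\begin{equation}
Z^{(p)}_k=\left(\frac{y^k}{k!}\right)^p\int\prod_{\ell\in\bbZ/p}\,
\det_{1\le j,l\le k}\cT(a_j^\ell,a_l^{\ell+1})\,\prod_{\ell,j}e^{-ya_j^\ell}da_j^\ell\, .
\label{ring}
\end{equation}
We pass to the variables $w=\tan a$. By Cauchy's formula, the determinant of
$1/[1-c(w_j+v_l)-w_jv_l]$ equals $(1+c^2)^{k(k-1)/2}\Delta(w)\Delta(v)$ times the
product of its entries. The cosines turn $da$ into $dw$. Hence
\begin{equation}
Z^{(p)}_k=(\varepsilon_0\cdots\varepsilon_{k-1})^p\,B^{(p)}(k)\, ,\qquad
\varepsilon_j=j!^2\left[(1+c^2)z^2\right]^j ,\qquad
\ln B^{(p)}(k)=p\,\Phi+\ln\langle e^V\rangle\, .
\label{ring-split}
\end{equation}
Here $\Phi=\sum_{n\ge1}\Phi_nz^n$ is defined by the one-site integral
\begin{equation}
J(y)=\int\Delta(w)^2\prod_{j=1}^ke^{-ya_j}dw_j
=z^{k^2}\,k!\prod_{j=0}^{k-1}j!^2\;e^{\Phi}\, ,
\label{J}
\end{equation}
the brackets denote the normalized average over $p$ independent copies of it, and
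\begin{equation}
V=-\sum_{\ell\in\bbZ/p}\sum_{j,l}
\ln\left[1-c(w_j^\ell+w_l^{\ell+1})-w_j^\ell w_l^{\ell+1}\right] .
\label{V}
\end{equation}

\begin{proposition}
\label{prop:integer}
$B(k)=B^{(2)}(k)$ for every integer $k\ge1$.
\end{proposition}

\noindent{\it Proof.} The weight $m_k(\lambda)m_{-k}(\mu)$ vanishes unless
$\lambda$ and the transposed partition $\mu'$ have at most $k$ rows. In that case
it is a constant times $\Delta(\alpha)^2\Delta(\beta)^2$, where
$\alpha_j=\lambda_j+k-j$ and $\beta_j=\mu'_j+k-j$. We claim that
\begin{equation}
E_kU_k(\lambda,\mu)=\prod_{j,l=1}^k\left(1+\frac{\alpha_j-\beta_l}{N}\right)^{-2} .
\end{equation}
For empty partitions this follows from Eq.~(\ref{ground}). Adding a box of
content $u'$ to $\mu$, while $\lambda$ is empty, multiplies both sides by the
square of $(N+u')/(N+u'-k)$. Adding a box of content $u$ to $\lambda$ multiplies
both sides by the square of
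\begin{equation}
\prod_{l=1}^k\frac{N+u+k-1-\beta_l}{N+u+k-\beta_l}
=\frac{N+u}{N+u+k}\prod_{u'\in\mu}\left(1-\frac1{(N+u+u')^2}\right) .
\end{equation}
This proves the claim. So $m_km_{-k}E_kU_k$ is a constant times
$N^{2k^2}\det^2[1/(N+\alpha_j-\beta_l)]$.

Insert $1/(N+\alpha-\beta)=2i\int e^{-2ia(\alpha-\beta)}e^{-ya}da$. By Andr\'eief's
identity, each of the two determinants becomes a $k$-fold integral of
$\det[e^{-2ia_j\alpha_l}]\det[e^{2ia_j\beta_l}]$. Call the two sets of integration
variables $a$ and $b$. We multiply by $t_1^{\sum\alpha_j}t_2^{\sum\beta_j}$ with
$|t_1|,|t_2|<1$ and sum over $\alpha$ and $\beta$, order by order in $z$.
The Cauchy--Binet formula turns the integrand into
\begin{equation}
\det\frac1{1-t_1e^{-2i(a_j+b_l)}}\;\det\frac1{1-t_2e^{2i(a_j+b_l)}}\, .
\end{equation}
At each order this is an identity between rational functions of $t_1,t_2$, so we
may put $t_1=t$ and $t_2=1/t$. The integrand is then a constant times
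$\det^2\cT(a_j,b_l)$. Thus $B(k)$ and $B^{(2)}(k)$ differ by a constant times a
power of $z$, and both start with $1$. \eop

In Eq.~(\ref{V}), each power of $c$ comes with at least one power of $w$, and
hence of $z$. It follows that $F_n$ has degree at most $n$ in $c$.
It also follows that its coefficients are rational.

\subsection{Asymptotics for real $\kappa$}

\begin{proposition}
\label{prop:real}
Fix $\epsilon,r>0$. If the cutoff $M$ is large enough, then
\begin{equation}
D_N=\sum_{|j|\le M}\chi_*(\kappa+j)+O(x^{-r})
\label{real-expansion}
\end{equation}
uniformly for $1/4\le\kappa\le1/2$ and $N^\epsilon\le x\le\pi N/2$.
\end{proposition}

We first prove an estimate which removes oscillating sums. Let $A$ be a real
Hilbert--Schmidt matrix, and let $q$ be a function on the disjoint union of its
rows and columns. Put
\begin{equation}
\cD[q]=\sum_{{\cal P},{\cal H}}(\det A_{{\cal P}{\cal H}})^2
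\prod_{s\in{\cal P}\cup{\cal H}}q(s)=\det(1+qA^TqA)\, ,
\end{equation}
where ${\cal P}$ and ${\cal H}$ run over finite sets of rows and columns of equal size.

\begin{lemma}
\label{lem:det}
Let $\det(1+A^TA)\le\Omega$ and $|q|,|q'|\le q_0$, where $q_0\ge1$.
(a) The absolute values of the terms of $\cD[q]$ add up to at most $\Omega^{q_0^2}$.
(b) If there are finitely many columns and $q=q'$ on them, then
\begin{equation}
|\cD[q]-\cD[q']|\le q_0\,\Omega^{q_0^2}\sum_{h,h'}
\Big|\sum_sA_{sh}A_{sh'}\,(q-q')(s)\Big|\, .
\label{det-bound}
\end{equation}
The same holds with rows and columns exchanged.
\end{lemma}

\noindent{\it Proof.} The sum in (a) is at most $\det(1+q_0^2A^TA)$, which is at
most $\Omega^{q_0^2}$ by Bernoulli's inequality. For ${\sf K}=qA^TqA$ we have
\begin{equation}
\det(1+|{\sf K}|)=\sum_l\|\wedge^l{\sf K}\|_1
\le\sum_lq_0^{2l}\,\|\wedge^lA\|_2^2\le\Omega^{q_0^2}\, ,
\end{equation}
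where $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms.
The left-hand side bounds the norm of the adjugate of $1+{\sf K}$. To obtain (b),
differentiate along the segment from $q$ to $q'$ and bound the trace norm of
$A^T(q-q')A$ by the sum of the absolute values of its entries. \eop

We apply (b) in the following situation. The index $s$ is an integer, and
$(q-q')(s)=t^{\pm s}\psi(s)$, where $|t^{\pm s}|\le1$ and
$\psi^{(n)}=O(R^{-n})$ for all $n$, with a large parameter $R$. Within distance
$R/4$ of the support of $\psi$, the entries extend to smooth functions of real $s$
with $\partial_s^nA_{sh}=O(R^{-n}|A_{sh}|)$. Summing by parts $n$ times and using
$\|A\|_2^2\le\Omega$, we get
\begin{equation}
\sum_sA_{sh}A_{sh'}\,(q-q')(s)=O\big(\Omega\,(|1-t|R)^{-n}\big)
\quad\text{for every }n\, .
\label{by-parts}
\end{equation}

\noindent{\it Proof of Proposition~\ref{prop:real}.} We call a quantity negligible
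if it is smaller than any power of $1/N$. Let $\eta$ be a smooth function with
values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.
Put $R=N/\sqrt x$. Then $R\to\infty$, $R/N\to0$, and
$|1-t|R\ge\sqrt x\ge N^{\epsilon/2}$.

{\it Step 1: only excitations near the edges matter.} Multiply ${\sf C}$ on the
right by the inverse of its $S_0\times S_0$ block, and let $A$ consist of the rows
$s\notin S_0$ of the result. Lagrange interpolation gives
\begin{equation}
A_{sh}=\frac{Q(s)}{Q(s+\kappa)}\,\frac{Q(h+\kappa)}{Q'(h)}\,\frac1{s-h}\, ,
\qquad s\notin S_0\, ,\quad h\in S_0\, .
\end{equation}
The sum in Eq.~(\ref{exact-sum}) equals $W_\kappa(S_0)\cD[q]$ with $q(s)=t^s$ and
$q(h)=t^{-h}$. Since $W_\kappa$ is a probability distribution, we may take
$\Omega=1/W_\kappa(S_0)=O(N)$.

Let $d_0$ and $d_1$ be the distances from a site to $-\frac12$ and to $N-\frac12$,
let $d=\min(d_0,d_1)$, and put
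$\gamma_\pm(d)=\Gamma(d+\frac12\pm\kappa)/\Gamma(d+\frac12)$. The first factor of
$A_{sh}$ is $\gamma_+(d_1)/\gamma_+(d_0)$ for $s\ge N$ and
$\gamma_-(d_0)/\gamma_-(d_1)$ for $s<0$. The second factor is
$\pi^{-1}\sin(\pi\kappa)\gamma_+(d_0)\gamma_-(d_1)$. Also $|s-h|\ge d(s),d(h)$.
Hence an $n$-th derivative of $A_{sh}$ in either index is $O(d^{-n}|A_{sh}|)$,
with $d$ taken at that index.

By Eqs.~(\ref{det-bound}) and (\ref{by-parts}), multiplying $q$ by $\eta(d/R)$ on
the rows makes a negligible change. Only $O(N)$ rows then remain, and we do the
same on the columns.

{\it Step 2: separation into branches.} Every surviving configuration is uniquely
of the form $S=S_{\lambda\mu}+j$, where $j$ is the number of particles minus the
number of holes at the upper edge. We have $\|S\|=jN+|\lambda|-|\mu|$. The cutoff
factor is $\eta_j(\lambda)\eta_{-j}(\mu)$, where $\eta_j(\lambda)$ is the product of
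$\eta(\xi/R)$ over the points $\xi$ of the symmetric difference of
$\{\lambda_l-l+j+\frac12\}_{l\ge1}$ and $\{-\frac12,-\frac32,\ldots\}$.
There are at least $|j|$ such points, and $\sum|\xi|=|\lambda|+j^2/2$.

By Lemma~\ref{lem:det}(a) with $q=2$, configurations with more than $\ln^2N$
particles and holes have negligible probability. We may thus restrict the sum to
$|j|\le\ln^2N$ and $|\lambda|,|\mu|\le T=2R\ln^2N$. By Eqs.~(\ref{shift}) and
(\ref{weights}), the terms with a given $j$ contribute
\begin{equation}
e^{2i\nu x}\,W_\nu(S_0)\sum_{|\lambda|,|\mu|\le T}\eta_j(\lambda)\eta_{-j}(\mu)\,
m_\nu(\lambda)m_{-\nu}(\mu)\,t^{|\lambda|-|\mu|}\,U_\nu(\lambda,\mu)\, ,
\qquad\nu=\kappa+j\, .
\label{sector}
\end{equation}
Here $U_\nu$, as a function of $1/N$, is analytic and uniformly bounded in the
disc of radius $1/[8(1+|\nu|)T]$. This disc contains the actual value of $1/N$
for large $N$. By Eq.~(\ref{z-averages}),
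$\sum_{|\lambda|\le T}m_\nu(\lambda)\le(eT)^{\nu^2}$.

To bound $W_\nu(S_0)$, note that for $0<\nu<N-1$
\begin{equation}
\frac{W_{\nu+1}(S_0)}{W_\nu(S_0)}
=\prod_{a=0}^{N-1}\left(1-\frac{2\nu+1}{a+\nu+1}\right)^2
\le\left(\frac{2\nu+2}{N}\right)^{4\nu+2} ,
\end{equation}
where we bounded the factors with $a<\nu$ by $1$ and the others by exponentials.
Since $W_{-\nu}(S_0)=W_\nu(S_0)\le1$, it follows that
$W_\nu(S_0)\le(2|\nu|/N)^{2\nu^2-2}$ for $1<|\nu|\le N/2$. For large $N$ we have
$2e|\nu|T/N\le x^{-1/4}$. So the expression (\ref{sector}) is
$O(N^2x^{-\nu^2/2})$, and the terms with $|j|>M$ add up to $O(N^2x^{-M^2/2})$.

For $|j|\le M$ we replace $E_\nu U_\nu$ by its expansion to the order $N^{-M}$.
By Cauchy's estimate, the resulting error in Eq.~(\ref{sector}) is
$O((T/N)^{M+1})=O(x^{-M/4})$. Both errors are $O(x^{-r})$ if $M$ is large.

{\it Step 3: sums over one edge.} What remains is a finite sum of products of sums
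over $\lambda$ and over $\mu$, each bounded by a power of $N$. We show that, for
fixed $j$ and $g\in\bbA$,
\begin{equation}
\sum_{|\lambda|\le T}\eta_j(\lambda)\,m_\nu(\lambda)\,t^{|\lambda|}g(\lambda)
-(1-t)^{-\nu^2}\,\bbE_{\nu,t}\,g\quad\text{is negligible.}
\label{one-edge}
\end{equation}
The same proof applies to the sums over $\mu$.

Let $\Sigma_R$ be the sum in Eq.~(\ref{one-edge}) without the restriction
$|\lambda|\le T$. For the moment we allow any large $R$ and any $t\ne1$ with
$|t|\le1$. In Frobenius coordinates, Giambelli's formula reads
\begin{equation}
m_\nu(\lambda)=\big(\det A^\nu_{a_lb_{l'}}\big)^2\, ,\qquad
A^\nu_{ab}=\frac{\nu\,(1+\nu)_a(1-\nu)_b}{a!\,b!\,(a+b+1)}\, ,
\end{equation}
and $\eta_j(\lambda)=\prod_l\eta[(a_l+\frac12+j)/R]\,\eta[(b_l+\frac12-j)/R]$.
Only indices $a,b\le5R$ enter $\Sigma_R$ and $\Sigma_{2R}$, and we restrict the
matrix to them. For the matrix $e^{-(a+b+1)/2R}A^\nu_{ab}$ we may take
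$\Omega=(1-e^{-1/R})^{-\nu^2}$, by Eq.~(\ref{z-averages}).
Lemma~\ref{lem:det}(a) then shows that $\Omega=R^C$ is admissible for $A^\nu$
itself, with some constant $C$.

The function $g$ is a polynomial in finitely many of the sums (\ref{super-sums}).
Replace it by the exponential of their linear combination with coefficients
$\tau_nR^{-n}$, where $|\tau_n|\le1$. Then $\Sigma_R$ and $\Sigma_{2R}$ take the
form $\cD[q]$ with bounded $q$. Equations (\ref{det-bound}) and (\ref{by-parts})
apply to their difference, first in the rows and then in the columns.
We recover $g$ by Cauchy's formula in the $\tau_n$ and obtain
\begin{equation}
\Sigma_R-\Sigma_{2R}=O\big(R^{C'}(|1-t|R)^{-n}\big)\quad\text{for every }n\, ,
\label{dyadic}
\end{equation}
with $C'$ independent of $n$. Hence $\Sigma_R,\Sigma_{2R},\Sigma_{4R},\ldots$
converge locally uniformly on $\{|t|\le1,\ t\ne1\}$, and the limit differs from
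$\Sigma_R$ by a quantity obeying the same bound. For $|t|<1$ the limit is
$(1-t)^{-\nu^2}\bbE_{\nu,t}\,g$ by dominated convergence. By continuity, this
also holds for $|t|=1$.

We return to $R=N/\sqrt x$ and $t=e^{2ik_F}$, for which the bound (\ref{dyadic})
is negligible. A term of $\Sigma_R$ with $|\lambda|>T$ has at least
$\frac16\ln^2N$ pairs of Frobenius coordinates, so these terms are negligible by
Lemma~\ref{lem:det}(a). This proves Eq.~(\ref{one-edge}).

Finally, $(1-t)^{-\nu^2}(1-1/t)^{-\nu^2}=(2\sin k_F)^{-2\nu^2}$. So the $j$-th
contribution is $\Pi(\nu)$ times the series $B(\nu)$ cut off at the order $N^{-M}$.
Cutting off in the exponent instead makes a difference $O(x^{-M-1})$. \eop

\subsection{Extension to all $k_F$ and $\kappa$}

We first remove the condition $x\ge N^\epsilon$. Let $e_q(u)=e^{iqu}$ in
$L^2(-1,1)$. The matrix $\rho$ has the same nonzero eigenvalues as
$\frac{k_F}{2\pi}\sum_{a\in S_0}|e_{ak_F}\rangle\langle e_{ak_F}|$. This is a
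Riemann sum for the operator $\frac1{2\pi}\int_0^x|e_q\rangle\langle e_q|\,dq$,
and it differs from it by $O(x^2/N)$ in trace norm. Every convex combination
${\cal O}$ of the two operators lies between $0$ and $1$. For real $\kappa$,
$1+(e^{2\pi i\kappa}-1){\cal O}$ is therefore a contraction, and so is its
adjugate. Hence $D_N(\kappa,x/N)-\chi(\kappa,x)=O(x^2/N)$.

The sum in Eq.~(\ref{real-expansion}) differs from its continuum limit by $O(x/N)$.
Put $N'=\lceil x^{r+2}\rceil$. Proposition~\ref{prop:real} with $\epsilon=1/(r+3)$
covers $N\le N'$. For $N>N'$, and in the continuum, both sides of
Eq.~(\ref{real-expansion}) differ from their values at $N'$ by $O(x^{-r})$.
So Eq.~(\ref{real-expansion}) holds uniformly in $k_F$.

Next we let $\kappa$ be complex, with $|\kappa|\le\Xi+2$. The function
$[1+(e^{2\pi i\kappa}-1)\xi]e^{-2\pi i\kappa\xi}$ equals $1$ at $\xi=0$ and
$\xi=1$, so on $[0,1]$ its modulus is at most $e^{C\xi(1-\xi)}$. Moreover,
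\begin{equation}
\tr\rho=\frac x\pi\, ,\qquad
\tr\rho(1-\rho)=\frac2{\pi^2}\sum_{m\ge1}\min(m,N)\frac{\sin^2k_Fm}{m^2}=O(\ln x)\, .
\end{equation}
Thus $e^{-2i\kappa x}D_N$ is bounded by a power of $x$. Each term
$e^{-2i\kappa x}\chi_*(\kappa+j)$ is $O(x^{2(\Xi+2)^2})$. Therefore the entire function
\begin{equation}
e^{-2i\kappa x}\Big[D_N-\sum_{|j|\le M}\chi_*(\kappa+j)\Big]
\end{equation}
is $O(x^{C_0})$ in our disc, with an exponent $C_0$ {\it independent of $M$}.
On the segment $[\frac14,\frac12]$ it is $O(x^{-r})$. The two-constants theorem,
applied in the disc slit along this segment, shows that it is
$O(x^{C_0-\delta r})$ for $|\kappa|\le\Xi+1$, where $\delta>0$ depends only on
$\Xi$. A sufficiently large cutoff thus makes the error smaller than any
prescribed power of $1/x$.

For $|\R\kappa|\le1/2$ we have $\omega^{\pm1}=O(x^2)$, so the ratios (\ref{ratios})
are $O(x^{-4j})$. Lowering the cutoff to a given $M\ge1$ therefore changes the sum
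by $O(|\Pi(\kappa)|x^{-M-1})$. This proves Eq.~(\ref{sum-form}). The estimate is
uniform in $N$, so it also holds for $\chi(\kappa,x)$.

\section{Positivity from the loop equations}
\label{sec:loop}

We treat the two terms of $\ln B^{(p)}$ in Eq.~(\ref{ring-split}) separately.
The interaction $V$ has positive Taylor coefficients in $w$. The one-site weight
$e^{-y\arctan w}$ produces alternating signs, so ordinary perturbation theory does
not show positivity. The loop equations, however, contain only
$dw/da=1+w^2$.

\subsection{Cumulants at one site}

Let $f(w)$ be a power series with $f(0)=0$, and let $g=(1+w^2)f$. Integration by
parts in Eq.~(\ref{J}) gives, for any power series $O$ in $w_1,\ldots,w_k$,
\begin{equation}
y\,\Big\langle O\sum_jf(w_j)\Big\rangle
=\Big\langle O\sum_{j,l}\frac{g(w_j)-g(w_l)}{w_j-w_l}
+\sum_jg(w_j)\frac{\partial O}{\partial w_j}\Big\rangle\, ,
\label{loop}
\end{equation}
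where the terms with $j=l$ mean $g'(w_j)$. Put $P_m=\sum_jw_j^m$, and let
$K(m_1,\ldots,m_l)=\langle P_{m_1};\ldots;P_{m_l}\rangle$ be the joint cumulant.
Then $K(0)=k$, and all other cumulants with a zero index vanish.

Take $f=w^m$ with $m\ge1$, and let $O$ be the exponential of a linear combination
of the $P_n$. Dividing by $\langle O\rangle$ and extracting the multilinear term,
we obtain, for any list ${\bf n}$ of positive indices,
\begin{equation}
K(m,{\bf n})=z\sum_\pm\bigg\{\sum_{\substack{a,b\ge0\\ a+b=m\pm1}}
\Big[K(a,b,{\bf n})+\sum_{{\bf n}'\sqcup{\bf n}''={\bf n}}K(a,{\bf n}')K(b,{\bf n}'')\Big]
+\sum_{n\in{\bf n}}n\,K(m+n\pm1,{\bf n}\setminus n)\bigg\}\, .
\label{recursion}
\end{equation}

\begin{lemma}
\label{lem:cumulants}
Each $K(m_1,\ldots,m_l)$ is a series in $z$ whose coefficients are polynomials in
$k$ with nonnegative integer coefficients. A monomial $z^nk^e$ occurs only if
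\begin{equation}
n-\sum_jm_j\in2\bbZ_{\ge0}\, ,\qquad n+2-l-e\in2\bbZ_{\ge0}\, ,
\label{selection}
\end{equation}
and, except in $K(0)$, only if $e\ge2$. In $K(m)$ with $m\ge1$, every monomial
allowed by these three conditions does occur.
\end{lemma}

\noindent{\it Proof.} The recursion (\ref{recursion}) expresses the order $z^n$
through lower orders, without subtractions. We argue by induction on $n$, starting
from $K(0)=k$. On the right-hand side, the sum of the indices is changed by
$\pm1$, which gives the first condition. The three types of terms contain one
cumulant with $l+1$ arguments, two cumulants with $l+1$ arguments in total, and
one cumulant with $l-1$ arguments. They give $e\le n-l$, $e\le n+2-l$ and
$e\le n+2-l$, with the stated parity. Finally, $K(0)$ only appears multiplied by
another cumulant, so $e\ge2$.

For the last claim, write $\succeq$ for coefficientwise inequality. Keeping single
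terms in Eq.~(\ref{recursion}), we get
\begin{equation}
K(1)\succeq zk^2\, ,\qquad
K(m),\,K(m+2)\succeq zK(1,m)\succeq z^2K(m)\, ,\qquad
K(m)\succeq zk\,K(m\pm1)\, .
\end{equation}
If $e=2$, then $m\le n$ are both odd, and the first two inequalities suffice.
If $e\ge3$, the third inequality reduces the claim to the monomial
$z^{n-1}k^{e-1}$ in $K(m-1)$ when $m\ge2$, and in $K(2)$ when $m=1$.
In the latter case $n\ge3$, so the new monomial is allowed in both cases. \eop

\subsection{The free energy of one site}

The derivative of $\ln J$ in $y$ involves $\arctan w$ and is again alternating.
We use a finite difference in $y$ instead.

\begin{lemma}
\label{lem:difference}
With $\Psi=k^2+2kK(2)+4k^2K(1,1)$,
\begin{equation}
\frac{J(y+2i)\,J(y-2i)}{J(y)^2}=1-4z^2\Psi\, .
\label{difference}
\end{equation}
\end{lemma}

\noindent{\it Proof.} The first step is a known identity for ratios of
characteristic polynomials (see, e.g., Ref.~\onlinecite{BE}), which we rederive in
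our formal setting. We work over the field $\bbC((z))$. On polynomials in $w$ of
degree less than $k$, the form $\int f_1f_2\,e^{-ya}dw$ is nondegenerate, since its
Gram determinant is $J/k!$. For a power series $h(w)$, let $\hat h$ be
multiplication by $h$ followed by the orthogonal projection onto these polynomials.
Andr\'eief's identity gives the first of the formulas
\begin{equation}
\Big\langle\prod_jh(w_j)\Big\rangle=\det\hat h\, ,\qquad
\Big\langle\sum_jh_1(w_j);\sum_jh_2(w_j)\Big\rangle
=\tr\big(\widehat{h_1h_2}-\hat h_1\hat h_2\big)\, ,
\end{equation}
and the second follows from it by differentiation.

The shifts $y\to y\pm2i$ insert the factors
$h_\pm=e^{\mp2ia}=(1\mp iw)/(1\pm iw)$. If a polynomial $f$ of degree less than $k$
vanishes at $w=-i$, then $h_-f$ is again a polynomial of degree less than $k$, so
$\hat h_+\hat h_-f=f$. Thus $1-\hat h_+\hat h_-$ has rank at most one. The left-hand
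side of Eq.~(\ref{difference}) therefore equals
\begin{equation}
\det(\hat h_+\hat h_-)=1-\tr(1-\hat h_+\hat h_-)=1-4\langle Y_+;Y_-\rangle\, ,
\qquad Y_\pm=\sum_j\frac{w_j}{1\pm iw_j}\, .
\end{equation}
Now apply Eq.~(\ref{loop}) to $f=w/(1\pm iw)$, for which $g=w\mp iw^2$:
\begin{eqnarray}
y\langle Y_+;Y_-\rangle&=&-2ik\langle P_1;Y_-\rangle+\langle Y_-\rangle\, ,\nonumber\\
y\langle P_1;Y_-\rangle&=&2ikK(1,1)+K(1)+iK(2)\, ,\\
y\langle Y_-\rangle&=&k^2+2ikK(1)\, .\nonumber
\end{eqnarray}
The terms with $K(1)$ cancel, and $y^2\langle Y_+;Y_-\rangle=\Psi$. \eop

Take the logarithm of Eq.~(\ref{difference}). Since
$2-e^{2i\partial_y}-e^{-2i\partial_y}=4\sin^2\partial_y$, we can solve for
$\partial_y^2\ln J$:
\begin{equation}
k^2z^2+\sum_{n\ge1}n(n+1)\Phi_nz^{n+2}
=\frac{\partial_y^2}{\sin^2\partial_y}\left[-\frac14\ln(1-4z^2\Psi)\right] .
\label{Phi}
\end{equation}
Here $\partial_y^2z^n=n(n+1)z^{n+2}$, and
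\begin{equation}
\frac{s^2}{\sin^2s}=1+\sum_{n=2,4,\ldots}\frac{2^n(n-1)|{\cal B}_n|}{n!}\,s^n\, .
\end{equation}
So all operations on the right-hand side of Eq.~(\ref{Phi}) preserve
nonnegativity. By Lemma~\ref{lem:cumulants}, $z^2\Psi$ is a nonnegative
combination of monomials $z^nk^d$ with $n,d$ even and $2\le d\le n$. This class
is closed under products and under $\partial_y^2$. The only monomial with $d=2$
in $z^2\Psi$ is $z^2k^2$. We conclude:

\begin{lemma}
\label{lem:Phi}
For odd $n$, $\Phi_n=0$. For even $n$, $\Phi_n$ is a nonnegative combination of
$k^2,k^4,\ldots,k^{n+2}$, and the coefficient of $k^2$ is $2^n(n-1)|{\cal B}_n|/n$.
\end{lemma}

\subsection{The ring}

Let $p\ge2$, and write
\begin{equation}
V=\sum_{\ell\in\bbZ/p}\sum_{r,s\ge0}V_{rs}P_r^\ell P_s^{\ell+1}\, ,\qquad
\sum_{r,s}V_{rs}w^rv^s=-\ln\left[1-c(w+v)-wv\right] .
\end{equation}
Each $V_{rs}$ is a nonnegative combination of powers $c^m$ with
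$r+s-m\in2\bbZ_{\ge0}$. In particular, $V_{00}=0$, $V_{m0}=c^m/m$ and $V_{11}=1+c^2$.

We expand $\ln\langle e^V\rangle=\sum_q\langle V;\ldots;V\rangle/q!$, with $q$ copies
of $V$, and use the formula for cumulants of products \cite{LS}. It gives a sum over
partitions of the $2q$ factors $P$ into blocks, each block contributing its
cumulant. The partitions which occur are those for which the following graph is
connected: its vertices are the blocks, and its edges are the $q$ pairs
$P_r^\ell P_s^{\ell+1}$. Blocks containing different sites give zero, by
independence. Every term is thus a product of $q$ factors $V_{rs}$ and of $v$
one-site cumulants, where $v\le q+1$.

By Lemma~\ref{lem:cumulants}, every term has nonnegative coefficients. Adding the
conditions (\ref{selection}) over the blocks, we find that its monomials
$z^nk^dc^m$ obey
\begin{equation}
q\le n\, ,\qquad n-m\in2\bbZ_{\ge0}\, ,\qquad n+2(v-q)-d\in2\bbZ_{\ge0}\, .
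\end{equation}
Since $v-q\le1$, also $n+2-d\in2\bbZ_{\ge0}$. The two ends of an edge lie in
different blocks, and these are not both $K(0)$. Hence $d\ge3$.

Each order in $z$ is thus a polynomial in $k$ and $c$, which defines
$B^{(p)}(\kappa)$ for all $\kappa$. By Proposition~\ref{prop:integer}, $B^{(2)}=B$.
A connected graph with fewer than $p$ edges cannot wind around the ring, so the
coefficient of $z^n$ in $p^{-1}\ln B^{(p)}$ is the same for all $p>n$.
We define $H_n$ by
\begin{equation}
\ln B_\circ(\kappa)=\sum_{n\ge1}H_n(\kappa,c)\,(2z)^n
=\lim_{p\to\infty}\frac2p\ln B^{(p)}(\kappa)\, .
\label{H-def}
\end{equation}

\noindent{\it Proof of Theorem~\ref{thm:positivity}.} Both $2^nF_n$ and $2^nH_n$ are
the coefficient of $z^n$ in $2\Phi+(2/p)\ln\langle e^V\rangle$, for a suitable
$p\ge2$. By Lemma~\ref{lem:Phi} and the discussion above, this series has
nonnegative coefficients, which vanish outside the set (\ref{support}).
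The terms with $d=2$ come from $2\Phi$ alone, and Lemma~\ref{lem:Phi} gives their value.

It remains to prove strict positivity for $d\ge3$. Graphs with one edge give
\begin{equation}
\frac2p\ln\langle e^V\rangle\succeq2\sum_{r,s}V_{rs}K(r)K(s)
\succeq2k\sum_{m\ge1}\frac{c^m}{m}K(m)+2zk^2K(1)\, .
\end{equation}
Let $(n,d,m)$ satisfy Eq.~(\ref{support}). If $m\ge1$, then $z^nk^{d-1}$ occurs in
$K(m)$ by Lemma~\ref{lem:cumulants}. If $m=0$, then $d\ge4$, and $z^{n-1}k^{d-2}$
occurs in $K(1)$. \eop

\section{Calculation using the transfer operator and the Wick theorem}
\label{sec:ring}

\subsection{The product form}

Fix a real $c$, and regard $\cT$ as the kernel of an operator with respect to
$ye^{-ya}da$. By Andr\'eief's identity, $Z_k^{(p)}$ is the $k$-th term of the
Fredholm series of the iterated kernel $\cT^p$. So, as formal series in $\sigma$,
with $Z_0^{(p)}=1$,
\begin{equation}
\sum_{k\ge0}\sigma^kZ_k^{(p)}
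=\exp\sum_{m\ge1}\frac{(-1)^{m-1}}{m}\,\sigma^m\tr\cT^{pm}\, .
\label{Fredholm}
\end{equation}
By Eq.~(\ref{ring-split}), $Z_k^{(1)}$ has order exactly $k(k-1)$ in $z$. For $p=1$,
the series (\ref{Fredholm}) is therefore an entire function over the complete field
$\bbC((z))$. Its Newton polygon has sides of length one with slopes $0,2,4,\ldots$
Such a function has one simple zero in the field for each side, and it is the
product of the corresponding linear factors \cite{Lazard}. So it equals
$\prod_{j\ge0}(1+\sigma\Lambda_j)$, with $\Lambda_j$ of order $2j$ in $z$.
Comparing logarithms gives $\tr\cT^m=\sum_j\Lambda_j^m$. Hence, for every $p$,
\begin{equation}
\sum_{k\ge0}\sigma^kZ_k^{(p)}=\prod_{j\ge0}(1+\sigma\Lambda_j^p)\, ,
\qquad
Z_k^{(p)}=(\Lambda_0\cdots\Lambda_{k-1})^p\left[1+O(z^{2p})\right] .
\end{equation}
The case $p=1$ shows that $\Lambda_j=\varepsilon_j[1+O(z)]$. The limit $p\to\infty$
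shows that $\prod_{j<k}(\Lambda_j/\varepsilon_j)^2=B_\circ(k)$. By
Theorem~\ref{thm:positivity}, $B(0)=B_\circ(0)=1$. So the case $p=2$ reads
\begin{equation}
\sum_{l\ge0}B(l)\prod_{j<l}\sigma\varepsilon_j^2
=\prod_{j\ge0}\left[1+\sigma\varepsilon_j^2\,\frac{B_\circ(j+1)}{B_\circ(j)}\right] ,
\qquad\varepsilon_j^2=\frac{j!^4}{(2X)^{4j}}\, .
\label{half-product}
\end{equation}

Now treat $\omega$ as an indeterminate. Fix $k\ge1$, and choose $\sigma$ so that
$\sigma\varepsilon_k^2=\omega\theta_0(k)$. From Eq.~(\ref{ratios}) we find
$\sigma\varepsilon_{k+j}^2=\omega\theta_j(k)$ for $j\ge0$, and
$1/(\sigma\varepsilon_{k-j-1}^2)=\omega^{-1}\theta_j(-k)$ for $0\le j<k$, while
$\theta_j(-k)=0$ for $j\ge k$. Dividing Eq.~(\ref{half-product}) by
$\prod_{j<k}\sigma\varepsilon_j^2$, we obtain the identity
\begin{equation}
\sum_{j\in\bbZ}\frac{\Pi(\kappa+j)}{\Pi(\kappa)}\,B(\kappa+j)
=B_\circ(\kappa)\prod_\pm\prod_{j\ge0}\left[1+\omega^{\pm1}\theta_j(\pm\kappa)\,
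\frac{B_\circ(\kappa\pm(j+1))}{B_\circ(\kappa\pm j)}\right]
\label{triple}
\end{equation}
at $\kappa=k$. On both sides, each order in $z$ is a polynomial in $\kappa$, $c$ and
$\omega^{\pm1}$. So the identity holds for all $\kappa$.

It remains to turn this into an estimate. On both sides of Eq.~(\ref{triple}), keep
the terms with $|j|\le M'$, and replace $B$, $B_\circ$ and the ratios of $B_\circ$ by
their expansions to the order $z^{M'}$. This gives two polynomials which agree to
that order. Their monomials $\omega^mc^lz^n$ have $l\le n$. They also have
$n\ge2m^2$, because $\omega^m$ requires at least $|m|$ different factors $\theta_j$.
For $|\R\kappa|\le1/2$, such a monomial is $O(x^{2|m|-n})=O(x^{\sqrt{2n}-n})$.

The sum (\ref{sum-form}) and the product (\ref{product-form}), both with a large
cutoff, therefore agree up to any prescribed power of $1/x$, relative to
$|\Pi(\kappa)|$. The $j$-th brackets in Eq.~(\ref{product-form}) are
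$1+O(x^{-4j})$, so lowering the cutoff to $M$ costs $O(|\Pi(\kappa)|x^{-M-1})$.
This completes the proof of Theorem~\ref{thm:expansion}.

\subsection{Counting quadrangulations}

The continuum limit keeps the terms of $B^{(p)}(k)$ which have equal degrees in $c$
and $z$. It commutes with taking the logarithm. In this limit, $\Phi$ and the
products $w_jw_l$ in Eq.~(\ref{V}) drop out, and $w=\tan a$ is replaced by $a=zu$.
With $\zeta=cz$, what remains is the average of
\begin{equation}
\prod_{\ell\in\bbZ/p}\prod_{j,l}\frac1{1-\zeta(u_j^\ell+u_l^{\ell+1})}
\label{Laguerre}
\end{equation}
over $p$ independent Laguerre ensembles, with densities proportional to
$\Delta(u)^2e^{-\sum u_j}$.

Let $p\ge2$, and let ${\sf M}_\ell$, $\ell\in\bbZ/2p$, be independent $k\times k$
matrices with standard complex Gaussian entries. Consider the formal average of
\begin{equation}
\exp\Big[\zeta\sum_{\ell\in\bbZ/2p}
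\tr\big({\sf M}_{\ell-1}{\sf M}_\ell{\sf M}_\ell^\dagger{\sf M}_{\ell-1}^\dagger\big)\Big]\, .
\label{Ginibre}
\end{equation}
The integral over a matrix ${\sf M}_\ell$ with odd $\ell$ is Gaussian. It gives
$\prod_{j,l}[1-\zeta(u_j+u'_l)]^{-1}$, where $u$ and $u'$ are the squared singular
values of ${\sf M}_{\ell-1}$ and ${\sf M}_{\ell+1}$. These have the Laguerre
distribution. So the averages of (\ref{Laguerre}) and (\ref{Ginibre}) coincide.

Give the label $\ell$ to the rows of ${\sf M}_\ell$ and the label $\ell+1$ to its
columns. Each trace in Eq.~(\ref{Ginibre}) is then a quadrangle with corners
$\ell-1,\ell,\ell+1,\ell$. By the Wick theorem, the coefficient of $\zeta^n/n!$ in
the logarithm of the average is a sum over the connected gluings of $n$ numbered
quadrangles which respect labels and orientation. Each vertex carries a factor $k$,
and there are $n+2-2g$ vertices in genus $g$.

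A face has a distinguished corner, namely $\ell+1$, so a marked face leaves no
symmetries. Mark the first face, and translate the labels so that it has $\ell=0$.
This shows that there are $2p\,(n-1)!\,q^{\bbZ/2p}_{n,g}$ gluings of genus $g$.
The continuum limit of $(2/p)\ln B^{(p)}(k)$ is therefore
\begin{equation}
\sum_{n\ge1}\frac{4\zeta^n}{n}\sum_gq^{\bbZ/2p}_{n,g}\,k^{n+2-2g}\, .
\end{equation}
For $p=2$ this is the first formula in Eq.~(\ref{maps}). The map has $2n$ edges, so
for $p>n$ the increments $\pm1$ of the labels add up to zero along every simple
cycle. The labels then lift uniquely to $\bbZ$, which gives the second formula.

On the sphere the labels lift for every $p\ge2$, since the increments add up to zero
around each face. Bousquet-M\'elou and Elvey Price count these planar
quadrangulations with a marked {\it edge} labelled $0,1$. They show that there are
twice as many of them as there are rooted planar Eulerian orientations with $n$
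edges, and that the latter number is asymptotic to $(4\pi)^{n+2}/(16n^2\ln^2n)$
(Ref.~\onlinecite{BMEP}, Corollary 5.2 and Theorem 1.2). A quadrangulation has twice
as many edges as faces, so marking a face instead of an edge removes the factor two.
This proves Theorem~\ref{thm:maps}.

\section{Summary and discussion}
\label{sec:summary}

We have determined the sign of every coefficient in the Fisher--Hartwig expansion
for the counting statistics of free fermions, factorized this expansion, and
identified its continuum coefficients with numbers of quadrangulations. Read
backwards, Eq.~(\ref{maps}) allows these numbers to be computed in every genus from
the Painlev\'e V equation, by the algorithm of Ref.~\onlinecite{IAC}.
We close with three applications.

{\it Cumulants.} The estimate (\ref{product-form}) is uniform in a complex
neighborhood of $\kappa=0$, so it may be differentiated there. For fermions on a
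line, the non-oscillating correction of order $x^{-n}$ to the cumulant
$\langle\langle\hat Q^d\rangle\rangle$ is $(2\pi i)^{-d}h_n^{(d)}(0)(ix)^{-n}$.
By Theorem~\ref{thm:positivity}, it is present exactly when $3\le d\le n+2$ and
$n-d$ is even, and its sign is $(-1)^{(n+d)/2}$.

{\it The spectrum of $\rho$.} An eigenvalue $1/(1+e^{2\pi\xi})$ of $\rho$ corresponds
to a zero of $D_N$ at $\kappa=\frac12-i\xi$. On this line, all brackets in
Eq.~(\ref{product-form}) tend to $1$, except
$1+\chi_\circ(\kappa-1)/\chi_\circ(\kappa)$. At a zero, this bracket must be
$O(x^{-M-1})$. So every eigenvalue with $|\xi|\le\Xi$ satisfies
\begin{equation}
x+2\xi\ln(2X)-2\arg\Gamma(\tfrac12+i\xi)+\sum_{n=1}^M\frac{\varphi_n(\xi,c)}{N^n}
\in\pi\left(\bbZ+\tfrac12\right)+O(x^{-M-1})\, ,
\end{equation}
where
\begin{equation}
\varphi_n(\xi,c)=\frac{H_n(\frac12-i\xi,c)-H_n(-\frac12-i\xi,c)}{2\,i^{n+1}}\, .
\end{equation}
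A quantization rule of this form was conjectured in Ref.~\onlinecite{IA}; we do not
identify the integer on the right-hand side. By Theorem~\ref{thm:positivity}, the
monomials of $\varphi_n$ are exactly the $\xi^{n+1-2g}c^{n-2l}$ with $g,l\ge0$, and
their signs are $(-1)^{n+1+g}$. This is the pattern seen in the tables of that work.

{\it The rate of divergence.} The large-$x$ series is expected to diverge
\cite{Dunne}. Positivity gives the exact rate: for every real $\kappa\ne0$ and
$0<k_F\le\pi/2$,
\begin{equation}
\limsup_{n\to\infty}\left|\frac{F_n(\kappa,c)}{n!}\right|^{1/n}=\frac1{2k_F}\, ,
\qquad
\limsup_{n\to\infty}\left|\frac{f_n(\kappa)}{n!}\right|^{1/n}=\frac12\, .
\label{rate}
\end{equation}
To prove the upper bound, take an integer $k\ge|\kappa|$. By positivity,
$2^n|F_n(\kappa,c)|$ is at most the coefficient of $z^n$ in $B(k)$. By
Eq.~(\ref{ring}), $B(k)$ is a constant times the average of
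$[\det\cT(a_j,b_l)/\Delta(a)\Delta(b)]^2$ at $a=zu$, $b=zu'$, over two Laguerre
ensembles. This function is analytic for $\sum(|a_j|+|b_j|)<k_F$, and the $n$-th
moment of $\sum(u_j+u_j')$ is $(2k^2)_n$. So the coefficient is
$O((2k^2)_n\,\varrho^{-n})$ for every $\varrho<k_F$.

For $k=1$, the coefficient of $z^n$ in $B(1)$ is $(n+1)!$ times that of $a^n$ in
$\cT(a,0)^2$, a series with radius of convergence $k_F$. A bound $Cn!\,\varrho^{-n}$
on the coefficients of a series passes to its exponential with a different $C$,
because $\sum n_1!\cdots n_l!\le n!$ for the sum over compositions of $n$ into $l$
parts. This forces equality in Eq.~(\ref{rate}) at $\kappa=1$. For other
$\kappa>0$, it follows from the upper bound at $1/\kappa$ and the Cauchy--Schwarz
inequality $F_n(1,c)^2\le F_n(\kappa,c)F_n(1/\kappa,c)$. For $\kappa<0$, it follows
by parity. The proof for $f_n$ is the same, with $\cT(a,b)=1/(1-a-b)$.

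Our results concern the sine kernel only. We have not determined for which other
Fisher--Hartwig symbols positivity holds, and we do not have a counting
interpretation of the lattice coefficients with $m<n$.

\end{document}
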